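# The Price of Dropout in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout neural networks are universal approximators, both when their filters are random and when the filters are replaced by their expectations. We determine how much larger a network must become for this, and when a good random mode forces a good deterministic mode.

The first theorem concerns a fully connected network with $S$ weights, $U$ nodes and arbitrary continuous activation functions. At every dropout rate below one, it can be simulated to uniform accuracy $\varepsilon$ by a dropout network of size $O(S+U\log U+\varepsilon^{-2})$ whose deterministic mode is exact. The constant does not depend on the depth, the weights or the activation functions, and neither additive term can be removed. Dropout thus costs only a constant factor once the width is logarithmic. The proof runs expander codes over the reals inside the network.

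The second theorem concerns wide ReLU networks that asymptotically minimize the unregularized dropout loss. With two hidden layers, their deterministic mode converges to the target. With three or more, it can converge to any function whatsoever.

**MSC2020:** 41A25; 41A30; 68T07.

## 1 Introduction

### 1.1 Universal approximation under dropout

Node-dropout (Hinton et al., 2012) and dropconnect (Wan et al., 2013) multiply the nodes or edges of a neural network by random $\{0,1\}$-valued filter variables $f$. A network $\Phi$ with parameters $w$ then has a random mode $\Phi(\cdot,w\odot f)$, used in training, and a deterministic mode $\Phi(\cdot,w\odot\mathbb Ef)$, used in prediction. Passing from the first to the second is called *expectation-replacement*, or weight scaling.

Manita et al. (2020) proved that both modes can approximate a given function at the same time. Their paper ends with two issues.

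1. Their constructions are exponentially large, in the number of parameters or in the depth. Does dropout require a blow-up in size?
2. Training never evaluates the deterministic mode. Why should parameters that are good for the random mode be good for the deterministic one?

We answer the first question for fully connected networks. We answer the second for parameters that are asymptotically optimal for the dropout loss.

### 1.2 Main results 1: Random-approximation at constant overhead

Hidden nodes are kept with probability $\beta_1\in(0,1]$ and edges with probability $\beta_2\in(0,1]$, where $\beta:=\beta_1\beta_2<1$. The *size* of a network is its number of nodes plus its number of edges. Section 2 gives the full definitions.

**Theorem 1.** *For every $q\in[1,\infty)$ there is a constant $C=C(\beta_1,\beta_2,q)$ with the following property. Let $\Psi$ be a fully connected network with $S$ weights, $U$ nodes and continuous activation functions $\sigma_1,\dots,\sigma_L$. Let $K$ be a compact set on which $|\Psi|\le1$, and let $\varepsilon\in(0,1)$. Then there is a dropout network $(\Phi,w)$ of size at most*
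$$C\,(S+U\log U+\varepsilon^{-2})$$
*such that*
$$\mathbb E\Big[\sup_{x\in K}|\Phi(x,w\odot f)-\Psi(x)|^q\Big]^{1/q}\le\varepsilon, \tag{1}$$
*while $\Phi(x,w\odot\mathbb Ef)=\Psi(x)$ for all $x\in K$. The hidden activation functions of $\Phi$ are the ReLU and the non-affine $\sigma_j$.*

Approximation in probability follows by Markov's inequality. No Lipschitz constant of $\Psi$ enters the bound, because the construction computes exactly until its last layer.

**Corollary 2.** *If $L\ge2$ and every layer of $\Psi$ except the output has at least $\log U$ nodes, then the size is $O(S+\varepsilon^{-2})$.*

*Suppose that $\sigma_L$ is the identity and all other $\sigma_j$ equal one function $\sigma$ with $\sup_t|\sigma(t)-t_+|<\infty$, such as ReLU, GELU, SiLU or softplus. Then $\Phi$ can be built from $\sigma$ alone, with a deterministic mode within $\varepsilon$ of $\Psi$ on $K$.*

Approximation rates for such networks therefore carry over to dropout networks up to a constant, until they reach the rate $(\text{size})^{-1/2}$. Both additive terms in Theorem 1 are needed.

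**Proposition 3.** *Let $q\ge2$ and $\varepsilon<1/4$, and let $\Phi$ satisfy (1), with any activation functions.*

*(a) If $\Psi(x)=|x|$ on $[-1,1]$, then $\Phi$ has size at least $(1-\beta)/(4\varepsilon^2)$.*

*(b) If $\Psi(x)=(x_1+\dots+x_d)_+$ on the unit ball of $\ell^1$ and $\varepsilon=d^{-1/2}$, then $\Phi$ has size at least $c_\beta\,d\log d$ with $c_\beta>0$, although $S+\varepsilon^{-2}=O(d)$.*

The proof of Theorem 1 has three steps.

1. From a bounded number of filtered nodes we build *gates* that act exactly on real numbers, except with a small constant probability.
2. We evaluate $\Psi$ with $O(S+U\log(U/\varepsilon))$ such gates. Repeating every product and sum would cost a logarithmic factor. Instead, logarithmically many nodes share one error-correcting code of constant rate while their sums are formed. Just before the activation, the codeword is unpacked into separately protected numbers.
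3. We add a last layer whose error has the optimal order, and a branch that is active only in the deterministic mode.

### 1.3 Main results 2: Expectation-replacement at optimal parameters

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let the target $\zeta$ be non-constant in $L^2(\mu)$ and of the form
$$\zeta(x)=\int(\omega\cdot x+\tau)_+\,d\nu(\omega,\tau) \tag{2}$$
for a finite signed measure $\nu$ on the unit sphere of $\mathbb R^{d+1}$. If $\mu$ is the empirical measure of a training set, every function on its support has this form.

Consider fully connected ReLU networks with $H$ hidden layers of width $n$, with node-dropout on each hidden layer and keep probability $\beta\in(0,1)$. The dropout loss and its infimum are
$$J_n(w)=\mathbb E\|\Phi(\cdot,w\odot f)-\zeta\|^2,\qquad J_n^*=\inf_wJ_n(w).$$
Call a sequence $(w_n)$ *asymptotically optimal* if $J_n(w_n)/J_n^*\to1$. For $H=1$, the deterministic mode is the mean of the random mode, so there is nothing to explain. For larger $H$, define
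$$\kappa(\zeta)=\min_{c\in\mathbb R}\big(\|(\zeta-c)_+\|+\|(c-\zeta)_+\|\big).$$

**Theorem 4.** *For every $H\ge2$ we have $nJ_n^*\to\frac{1-\beta}{\beta}\kappa(\zeta)^2$ as $n\to\infty$. Moreover:*

*(a) If $H=2$, every asymptotically optimal sequence satisfies $\|\Phi(\cdot,w_n\odot\mathbb Ef)-\zeta\|\to0$.*

*(b) If $H\ge3$, then for every $g\in L^2(\mu)$ some asymptotically optimal sequence satisfies $\|\Phi(\cdot,w_n\odot\mathbb Ef)-g\|\to0$.*

Part (a) needs no regularizer and no bound on the weights. Two filtered hidden layers on top of a feature map is a classical use of dropout (Krizhevsky et al., 2012).

### 1.4 Related literature

Universal approximation under dropout is due to Foong et al. (2020) and Manita et al. (2020). The closest quantitative result is that of Yao (2026). It approximates the unit ball of $W^{s,\infty}([0,1]^d)$ by ReLU dropconnect networks of size $\varepsilon^{-\max(d/s,2)}$, up to logarithms, in the random mode. Yao also proves an $\varepsilon^{-2}$ lower bound for the output layer, of which Proposition 3(a) is an elementary variant.

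Reliable computation with unreliable Boolean gates goes back to von Neumann (1956). His scheme has logarithmic overhead (Dobrushin and Ortyukov, 1977; Pippenger, 1985). Reading the inputs can force such an overhead (Gács and Gál, 1994), which is the idea behind Proposition 3(b). Zlokapa et al. (2022) protect ReLU nodes by concatenated medians, with polylogarithmic overhead and for failure rates below about 3.7%.

Several of our ingredients come from earlier work.

- Taylor (1968) used the codes of Gallager (1963) with faulty decoders.
- Our decoder is a real-valued version of that of Sipser and Spielman (1996). Medians are used similarly in sparse recovery (Berinde et al., 2008).
- Pippenger (1985) and Yang et al. (2017) compute binary linear maps with constant overhead. From the latter we take the idea of encoding the matrix in advance and decoding between partial sums. Their scheme starts from noiseless inputs and ends with a noisy codeword. To compose nonlinear layers, we must also unpack that codeword cheaply.
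- Our *tap* in Appendix A.1 is a robust version of the first-one gadget of Helmbold and Long (2018).

Expectation-replacement has been studied through approximate recursions (Baldi and Sadowski, 2014) and experiments (Warde-Farley et al., 2013). Ma et al. (2017) bound its error under layerwise assumptions and add that error to the loss as a penalty. Chizat et al. (2025) and Maass and Chizat (2026) study scaling limits of dropout training. Our proof of Theorem 4 uses the equalization of node contributions known from linear networks (Mianjy et al., 2018) and the stratified sampling of Makovoz (1996).

### 1.5 Structure of this paper

Section 2 fixes the model. Sections 3 and 4 state the intermediate results that lead to Theorems 1 and 4. Section 5 discusses limitations and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Specification of dropout neural networks

### 2.1 Neural networks

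A fully connected network is a composition $\Psi=\Psi_L\circ\dots\circ\Psi_1$ with
$$\Psi_j(x)=\sigma_j(W^{(j)}x+b^{(j)}),\qquad W^{(j)}\in\mathbb R^{d_j\times d_{j-1}},\qquad d_L=1.$$
It has $S=\sum_{j=1}^Ld_{j-1}d_j$ weights and $U=\sum_{j=0}^Ld_j$ nodes. The ReLU is $t_+=\max(t,0)$.

### 2.2 Dropout neural networks

A dropout network is a layered graph. Edges join consecutive layers only, and two nodes are joined by at most one edge. Each hidden layer has one activation function $\sigma$. A hidden node $v$ has the value
$$y_v=f_v\,\sigma\Big(b_v+\sum_{u\to v}f_{uv}w_{uv}y_u\Big).$$
The filters $f_v$ and $f_{uv}$ are independent Bernoulli variables with means $\beta_1$ and $\beta_2$. A filter is *on* if it equals 1. One realization of the filters is used for all inputs.

The output node is affine. Input nodes, the output node and biases are unfiltered, but every edge has a filter. Node-dropout is the case $\beta_2=1$ and dropconnect is the case $\beta_1=1$. The deterministic mode replaces each filter by its mean.

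When we define a node by a formula such as $z=(u-3v)_+$, the formula specifies its weights and bias. The filters are present as well.

## 3 Constant overhead for random-approximation dropout

### 3.1 Exact gates at every dropout rate

A *program of length $s$* has at most $s$ real inputs and at most $s$ instructions. Each instruction computes $au+bv+e$ or $u_+$ from earlier values $u,v$, where $a,b,e$ are real constants. Programs can compute maxima, minima and medians.

**Lemma 5.** *There are $c,C>0$, depending only on $\beta_1,\beta_2$, with the following property. Let $P$ be a program of length $s$, let $Y$ be a bounded set of inputs, and let $k\ge2$. Then there are a number $M\ge4+2\sup_Y|P|$ and a stack of filtered ReLU layers that ends in $k$ nodes, has size at most $C(ks)^C$, and has a depth depending only on $k$ and $s$.*

*With probability at least $1-C(ks)^Ce^{-ck}$, each of the $k$ nodes computes on $Y$ either the function $0$ or the function $M+P$, and at least one computes $M+P$.*

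A *circuit* consists of layers of gates, each of which reads from the preceding layer. In each layer, either all gates are programs of length at most $s_0$, or all gates apply the same continuous non-affine function to a single argument. A gate that *works* applies its function to the values it reads, even if those values are wrong. A gate that *fails* may output any real number.

**Proposition 6.** *For all $s_0$ and $\eta>0$ there is a constant $C=C(\beta_1,\beta_2,s_0,\eta)$ such that every circuit, on a compact set of inputs, can be realized by a dropout network with size and depth at most $C$ per gate.*

*The output of a gate is the maximum of a designated set of nodes minus a constant. There are independent events, one for each gate and each of probability at least $1-\eta$, on which that gate works for all inputs.*

From here on we can work with circuits whose failure rate is as small as we like.

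### 3.2 Codes over the reals

Fix $\gamma=2^{-51}$ and $\alpha=\gamma^2$.

**Lemma 7.** *For every power of two $n$ there are a subspace $\mathcal C_n\subset\mathbb R^n$ and a map $R_n:\mathbb R^n\to\mathbb R^n$ with the following properties.*

*(i) $\mathcal C_n$ has dimension at least $n/2$ and contains the constant vectors.*

*(ii) Each coordinate of $R_n$ is a program of bounded length that reads at most 2016 coordinates.*

*(iii) For every set $I$ of at most $\gamma n$ coordinates there is a set $I'$ with $|I'|\le|I|/3$ such that, if $y$ agrees with some $\omega\in\mathcal C_n$ outside $I$, then $R_n(y)$ agrees with $\omega$ outside $I'$.*

Fix a power of two $m\ge2$. We store a codeword $\omega\in\mathcal C_n$ in an $n\times\ell$ array, where $n,\ell\le m$ are powers of two and $n\ell\ge m$. An entry in row $i$ is *wrong* if it differs from $\omega_i$.

The array is *$\delta$-close* to $\omega$ if all but at most $\delta m/\ell$ rows contain at most $\delta\ell$ wrong entries. A pattern of failures in an array of gates is *light* if all but at most $\alpha m/(2\ell)$ rows contain at most $\alpha\ell/2$ failures.

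The number of exceptional rows allowed is halved whenever the rows double in length. At $\ell=m$ none is allowed. This is what lets us unpack a codeword.

**Lemma 8.** *For each shape $n\times\ell$ there is a map $Q$ that sends arrays $\gamma$-close to a codeword to arrays $(\alpha/2)$-close to it. Each entry of $Q$ is a program whose length is bounded by an absolute constant.*

*There is also an absolute $\eta>0$ such that, if gates fail independently with probability at most $\eta$, the pattern of failures in an array is light with probability at least $1-e^{-m}$.*

### 3.3 Key simulation result

**Proposition 9.** *There are absolute constants $s_0,\eta,C$ such that, for every fully connected $\Psi$ and every power of two $m\ge2$, there is a circuit with $m$ outputs and at most $C(S+mU)$ gates. It consists of $L$ blocks of depth at most $C\log U$. Block $j$ has one layer of $\sigma_j$-gates, and its other gates are programs.*

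*Suppose that the gates fail independently with probability at most $\eta$. Then, with probability at least $1-CU^2e^{-m}$, more than half of the outputs equal $\Psi(x)$, for all $x$ and whatever the failed gates output.*

### 3.4 The last layer and the deterministic mode

It remains to pass $\Psi(x)$ through a filtered affine output. Averaging $\varepsilon^{-2}$ independent reliable copies would cost extra logarithms. We make only $O(\varepsilon^{-1})$ reliable copies and attach three nodes to each pair of them. The output weights are chosen so that the first-order fluctuation cancels.

For the deterministic mode we add an unprotected copy of $\Psi$ and a switch. The switch compares identical nodes. These always agree in the deterministic mode, and often disagree in the random mode. Appendix A.6 gives the details and completes the proof of Theorem 1.

## 4 Use of average filter variables at optimal parameters

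We use the setting of Section 1.3. The filters of the last hidden layer alone impose a loss of order $1/n$. Define the excess over this cost by
$$D_n(w)=nJ_n(w)-\frac{1-\beta}{\beta}\Big(\kappa(\zeta)-2\sqrt{J_n(w)}\Big)_+^2.$$

**Lemma 10.** *For all $H$, $n$ and $w$ we have $D_n(w)\ge0$. If $H=2$, then*
$$\|\Phi(\cdot,w\odot\mathbb Ef)-\zeta\|\le\sqrt{J_n(w)}+\frac{2}{1-\beta}\sqrt{D_n(w)}. \tag{3}$$

Inequality (3) is useful only if $D_n$ can tend to zero. Plain replication of nodes does not achieve this, since each layer adds noise of order $1/n$ to the loss. However, the noise of all earlier layers can be measured and subtracted using $o(n)$ nodes.

**Lemma 11.** *Let $H\ge2$. There are parameters $w_n$ with*
$$\limsup_{n\to\infty}nJ_n(w_n)\le\tfrac{1-\beta}{\beta}\kappa(\zeta)^2$$
*whose deterministic modes converge to $\zeta$ in $L^2(\mu)$. If $H\ge3$, this limit can be replaced by any $g\in L^2(\mu)$.*

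Together, the two lemmas give the limit of $nJ_n^*$, which is positive. Hence $(w_n)$ is asymptotically optimal exactly when $nJ_n(w_n)$ has that limit, and then $D_n(w_n)\to0$. Part (a) of Theorem 4 now follows from (3), and part (b) from Lemma 11.

## 5 Discussion

Theorem 1 shows that the redundancy needed for dropout can be shared between nodes. The logarithmic cost of reliability is paid once per node and not once per weight.

Theorem 4 has a simple mechanism. Optimality makes the last hidden nodes nearly deterministic before their own filters act. With two hidden layers, these nodes are ReLUs of affine functions of the filters. Such a node can be nearly deterministic only if it is close to its value at the mean. A third hidden layer leaves room to detect the mode.

### 5.1 Limitations of our results

The constant in Theorem 1 is enormous, and the weights of $\Phi$ can be very large. Each layer of $\Psi$ becomes $O(\log U)$ sparsely connected layers. The count $S$ includes zero entries of the weight matrices, so we do not obtain constant overhead for sparse base networks. Exact computation relies on the filters being $\{0,1\}$-valued.

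Theorem 4 concerns the minimizers of a loss, not the path of an algorithm. Its error is measured under the measure $\mu$ that defines the loss. Part (b) concerns asymptotically optimal sequences, and we do not know how exact minimizers behave when $H\ge3$.

## 6 Conclusion

For fully connected networks of at least logarithmic width, dropout at any fixed rate costs a constant factor in size, plus the unavoidable $\varepsilon^{-2}$. Asymptotic optimality for the dropout loss justifies expectation-replacement with two hidden layers and not with three. In deeper networks, an explanation must use more than the leading order of that loss.

## References

P. Baldi and P. Sadowski. The dropout learning algorithm. *Artificial Intelligence* 210, 2014.

R. Berinde, P. Indyk and M. Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton Conference*, 2008.

L. Chizat, P. Marion and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.

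R. Dobrushin and S. Ortyukov. Upper bound on the redundancy of self-correcting arrangements of unreliable functional elements. *Problems of Information Transmission* 13, 1977.

A. Foong, D. Burt, Y. Li and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

P. Gács and A. Gál. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Inform. Theory* 40, 1994.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

D. Helmbold and P. Long. Surprising properties of dropout in deep networks. *JMLR* 18, 2018.

G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

A. Krizhevsky, I. Sutskever and G. Hinton. ImageNet classification with deep convolutional neural networks. *NeurIPS*, 2012.

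M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

X. Ma, Y. Gao, Z. Hu, Y. Yu, Y. Deng and E. Hovy. Dropout with expectation-linear regularization. *ICLR*, 2017.

J. Maass and L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.

Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.

O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. arXiv:2012.10351, 2020.

P. Mianjy, R. Arora and R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

N. Pippenger. On networks of noisy gates. *FOCS*, 1985.

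M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

M. Taylor. Reliable information storage in memories designed from unreliable components. *Bell System Tech. J.* 47, 1968.

L. Wan, M. Zeiler, S. Zhang, Y. LeCun and R. Fergus. Regularization of neural networks using DropConnect. *ICML*, 2013.

D. Warde-Farley, I. Goodfellow, A. Courville and Y. Bengio. An empirical analysis of dropout in piecewise linear networks. arXiv:1312.6197, 2013.

Y. Yang, P. Grover and S. Kar. Computing linear transformations with unreliable components. *IEEE Trans. Inform. Theory* 63, 2017.

J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

A. Zlokapa, A. Tan, J. Martyn, I. Fiete, M. Tegmark and I. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887, 2022.

## Appendix A. Proofs of Section 3

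### A.1 Proof of Lemma 5

Call a probability *negligible* if it is at most $C(ks)^Ce^{-ck}$. A path is *open* if the filters of all its edges, and of all its nodes except the first, are on. The numbers $B$ and $M\ge2B+4$ are chosen at the end. When analysing a part of the network, we condition on the filters of all earlier layers.

**Registers.** A *register* is a list $a_1,\dots,a_k$ of nodes in one layer. For given filters, it *holds* a function $u:Y\to[-B,B]$ if:

- each $a_i$ either vanishes on $Y$ or takes all its values in $[M-B,M+B]$;
- some $a_i$ does not vanish, and the first such node $a_{i^*}$ equals $M+u$.

In particular, $i^*$ does not depend on the input.

**Taps.** A *tap* of a register consists of the three layers
$$c_{i,l}=(a_i)_+,\qquad d_j=\Big(c_{j,1}-3\sum_{i<j}\sum_{l=1}^kc_{i,l}\Big)_+,\qquad t=\Big(\sum_{j=1}^kd_j\Big)_+,$$
where $i,j,l\le k$. It has size $O(k^3)$.

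Call the tap *sound* if, for each $j>i^*$, there is an $l$ such that the two edges and the middle node of $a_{i^*}\to c_{i^*,l}\to d_j$ are on. This fails with probability at most $k(1-\beta^2)^k$.

In a sound tap, $d_j=0$ for $j>i^*$ because $M+B\le3(M-B)$. Also $d_j=0$ for $j<i^*$. Hence
$$t=\theta\,(M+u),$$
where $\theta$ indicates that $a_{i^*}\to c_{i^*,1}\to d_{i^*}\to t$ is open. These indicators have mean $\beta^3$ and are independent for different taps.

**Four operations.** Each of the following produces a register, except with negligible probability.

*Copy.* Take $k$ taps of a register holding $u$, each followed by a chain of nodes $y\mapsto y_+$ of the same bounded length. If all taps are sound and one whole path is open, the ends hold $u$.

*Negative combination.* Let registers hold $u$ and $v$. Let $g=e-au-bv$ with $a,b>0$ and $|g|\le B$. A *trial* takes taps $t,t'$ of the two registers and forms
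$$z=((1+a+b)M+e-at-bt')_+,$$
$$z_0=z_+,\qquad z_l=(z-M-B)_+\quad(1\le l\le k),\qquad z^*=\Big(z_0-(M+B+1)\sum_{l=1}^kz_l\Big)_+.$$
Assume that the taps are sound and that
$$\min(a,b)(M-B)\ge2B+1. \tag{4}$$
The filters alone determine which of three cases occurs.

1. The node $z$ is off. Then $z^*=0$.
2. The node $z$ is on and receives both $M+u$ and $M+v$. Then $z=M+g$, all $z_l$ with $l\ge1$ vanish, and $z^*$ is the function $0$ or $M+g$.
3. The node $z$ is on and misses at least one of the two signals. By (4), $r:=z-M-B\ge1$, so $z\le(M+B+1)r$. Then $z^*=0$ as soon as one $z_l$ delivers $r$. This fails with probability at most $(1-\beta^2)^k$.

All the filters needed for $z^*=M+g$ are on with probability at least $\beta^{10}$. So $k$ independent trials hold $g$.

*Lossy read.* Let a node have value $y$ with $|y|\le B$. Attach $k$ nodes $(M+y)_+$. If one of them is on, they hold $\theta y$, where $\theta$ is the filter of the edge into the first node that is on. This $\theta$ has mean $\beta_2$.

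*Lossy ReLU.* Take a tap $t$ of a register holding $u$, form the node $(t-M)_+$, and apply a lossy read to it. The result holds $\theta u_+$, where $\theta\in\{0,1\}$ depends only on the filters and has conditional mean at least $\beta^5$.

By appending a copy, we give every operation depth exactly nine.

**Exact instructions.** We have $-u=-\frac12u-\frac12u$. If $a=a_1-a_2$ with $a_1,a_2>0$, then $au=-a_1(-u)-a_2u$. Finally, $au+bv+e=e-(-au)-(-bv)$. So each affine instruction takes a bounded number of negative combinations.

For the ReLU, put $r_0=u$ and
$$r_{j+1}=r_j-\theta_j(r_j)_+\qquad(0\le j<k),$$
using lossy ReLUs. If some $\theta_j=1$, then $r_k=\min(u,0)$ and $u-r_k=u_+$. The remaining case has negligible probability.

To load an input $y$, apply $k$ lossy reads to it in the first round. Unless all their $\theta_j$ vanish,
$$y=\max_j(\theta_jy)_+-\max_j(-\theta_jy)_+,$$
and the right-hand side takes $O(k)$ instructions.

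**Conclusion.** Loading the inputs and running $P$ takes $O(k^2s)$ operations. After the first round, perform one operation per round and copy all other registers. Finish with at least one copy, padding to a number of rounds that depends only on $k$ and $s$.

Choose $B$ to bound all intermediate functions on $Y$, for all values of the indicators $\theta$. Then choose $M\ge2B+4$ so that (4) holds for the finitely many coefficients used. Neither choice affects the size or the probabilities. A union bound completes the proof. ∎

### A.2 Proof of Proposition 6

We build the network layer by layer, with a constant $k$ chosen below. The nodes already built are bounded over the compact input set and all filter values. This supplies the set $Y$ for each use of Lemma 5.

**Program gates.** Apply Lemma 5 to the program that first computes the outputs of the gates being read, each a maximum of $k$ nodes minus a constant, and then computes the gate. Inputs of the circuit are read directly. The length is $O(ks_0)$. We pad all these programs to the same length, so their depths agree.

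**Activation gates.** Let the gate apply $\sigma$ to $z$. Choose $b_1,b_2$ with $c_1:=\sigma(b_1)\ne c_2:=\sigma(b_2)$. Lemma 5 gives four registers holding $\pm(z-b_i)$, $i=1,2$.

A tap followed by a node $(t-M)_+$ yields a node $y_\pm$ equal to $0$ or to $(\pm(z-b_i))_+$. The filtered node $\sigma(b_i+y_+-y_-)$ then takes a value in $\{\sigma(z),c_i,0\}$. It equals $\sigma(z)$ for all inputs if both paths are open, which has probability at least $\beta^{10}$.

Build $k$ independent such nodes $u_1,\dots,u_k$ for $i=1$, and $v_1,\dots,v_k$ for $i=2$. Except with negligible probability, all taps are sound and both lists contain $\sigma(z)$. Put $\Lambda=\max(|c_1|,|c_2|)/|c_1-c_2|$ and
$$G(u,v)=\max_{j,l}\big(\min(u_j,v_l)-\Lambda|u_j-v_l|\big)_+.$$
A pair with an entry $\sigma(z)$ or $0$ contributes at most $\sigma(z)_+$. The pair $(c_1,c_2)$ contributes $0$, and the pair $(\sigma(z),\sigma(z))$ contributes $\sigma(z)_+$. The same reasoning applies to $(-u,-v)$, so
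$$\sigma(z)=G(u,v)-G(-u,-v).$$
This is a program of length $O(k^2)$, and we apply Lemma 5 once more.

For both kinds of gate, the size is polynomial in $k$ and the failure probability is at most a polynomial times $e^{-ck}$. Fix $k$ so that this is at most $\eta$. The success event of a gate depends only on the filters of its own nodes and of the edges entering them. These events are therefore independent. ∎

### A.3 Proof of Lemma 7

For $n<64$, take $\mathcal C_n=\mathbb R^n$ and $R_n=\mathrm{id}$. Here $|I|\le\gamma n$ forces $I=\emptyset$.

For $n\ge64$, take 32 partitions of the coordinates into blocks of size 64. For a set $J$ of coordinates, let
$$e(J)=\sum_{\text{blocks }A}(|J\cap A|-1)_+.$$
We claim that the partitions can be chosen so that
$$e(J)<2|J|\qquad\text{whenever }1\le|J|\le2\gamma n. \tag{5}$$

Choose them independently and uniformly at random, and fix $J$ of size $s\le2\gamma n$. In each partition, place the elements of $J$ one at a time. Each placement hits an occupied block with conditional probability at most $63s/(n-s)\le128s/n$. The number of such hits among the $32s$ placements is $e(J)$. So the probability that some set of size $s$ violates (5) is at most
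$$(\mathrm en/s)^s\,2^{32s}(128s/n)^{2s}\le(2^{48}s/n)^s\le4^{-s}.$$
The sum over $s$ is less than one, which proves the claim.

For each block, require that the sum of its first 32 coordinates equals the sum of its last 32. These $n/2$ equations define $\mathcal C_n$, and (i) follows.

Coordinate $i$ lies in 32 blocks. Solving each block's equation for coordinate $i$ gives 32 estimates, each using 63 other coordinates. Let $R_n(y)_i$ be the 16th smallest estimate. This gives (ii).

Let $I'$ consist of those $i$ for which at least 16 of the blocks containing $i$ meet $I\setminus\{i\}$. For $i\notin I'$, at least 17 estimates equal $\omega_i$, so $R_n(y)_i=\omega_i$.

If $I$ is empty, so is $I'$. Otherwise take $T\subset I'$ with $|T|=\min(|I'|,|I|)$, and put $J=I\cup T$. There are at least $16|T|$ pairs $(i,A)$ with $i\in T\cap A$ and $|J\cap A|\ge2$. Each block $A$ occurs in at most $2(|J\cap A|-1)_+$ of them. By (5),
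$$8|T|\le e(J)<2|I|+2|T|.$$
Thus $|T|<|I|/3$, which forces $T=I'$ and proves (iii). ∎

### A.4 Proof of Lemma 8

Choose absolute constants $r'$ and then $r$ such that
$$3^{-r'}\gamma\le\alpha/2,\qquad 2016^{r'}3^{-r}\gamma\le\alpha/2.$$
The map $Q$ first applies $R_\ell$ to each row $r$ times. It then applies $R_n$ to each column $r'$ times.

Let an array be $\gamma$-close to $\omega$, and let $I$ be its set of exceptional rows. Then $|I|\le\gamma m/\ell\le\gamma n$. Constant vectors are codewords, so after the first phase every row outside $I$ has at most $3^{-r}\gamma\ell$ wrong entries.

Iterating Lemma 7(iii) $r'$ times gives a set $I'$, depending only on $I$, with $|I'|\le\alpha m/(2\ell)$. Let $i\notin I'$. In the second phase, entry $(i,j)$ reads at most $2016^{r'}$ entries of column $j$, from rows that do not depend on $j$.

This entry comes out right if all the entries it reads outside $I$ are right. Indeed, correcting the unread entries does not change it, and makes the column agree with $\omega$ outside $I$. So row $i$ ends with at most $2016^{r'}3^{-r}\gamma\ell\le\alpha\ell/2$ wrong entries.

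For the second claim, a row has more than $\alpha\ell/2$ failures with probability at most $(2\eta^{\alpha/2})^\ell$. Take $\eta$ with $2\eta^{\alpha/2}\le1$. More than $\alpha m/(2\ell)$ rows do so with probability at most
$$2^n(2\eta^{\alpha/2})^{\alpha m/2}.$$
Since $n\le m$, this is at most $e^{-m}$ for a small absolute $\eta$. ∎

### A.5 Proof of Proposition 9

The value $h$ of a node of $\Psi$ is stored in a $1\times m$ array $\alpha$-close to $h$. This means that at most $\alpha m$ entries are wrong. For an input node, all entries are the input itself.

The following operations turn $\alpha$-close arrays into $\gamma$-close ones.

*Multiply.* Let $\omega,\omega'\in\mathcal C_n$. Rearrange the array of $h$ into shape $n\times\ell$, where $\ell=m/n$. Multiply row $i$ by $\omega_i$ and add $\omega'_i$. At most $\alpha m/(\gamma\ell)=\gamma m/\ell$ rows have more than $\gamma\ell$ wrong entries. So the result is $\gamma$-close to $h\omega+\omega'$.

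*Add.* The sum of two arrays of the same shape is $2\alpha$-close to the sum of their codewords.

*Double.* For $\ell<m$, repeating each column gives an $n\times2\ell$ array that is $2\alpha$-close to the same codeword.

Each operation followed by $Q$ is a single array of program gates of bounded length $s_0$. If its failures are light, Lemma 8 shows that its output is again $\alpha$-close.

**Simulating layer $j$.** Let $n$ be the smaller of $m$ and the least power of two that is at least $2d_j$. Since $\dim\mathcal C_n\ge n/2$, the projection of $\mathcal C_n$ onto some $n/2$ coordinates is surjective. Let $E:\mathbb R^{n/2}\to\mathcal C_n$ be a linear right inverse.

Split the nodes of layer $j$ into $g=\lceil2d_j/n\rceil$ groups of $n/2$, padding with zeros. For one group, let $w_i\in\mathbb R^{n/2}$ be the weights leaving node $i$ of layer $j-1$, let $h_i$ be the value of that node, and let $b$ be the bias vector. All groups perform the following steps in parallel.

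1. Multiply to obtain the codewords $h_iE(w_i)$, including the term $E(b)$ in the first.
2. Add them along a binary tree, applying only $Q$ to an unpaired array. This gives $E(\sum_ih_iw_i+b)$.
3. Double until the shape is $n\times m$. Since $\alpha<1$, no row is now exceptional. So each preactivation of the group is stored in its own $1\times m$ array.
4. Apply a layer of $\sigma_j$-gates to these arrays. With light failures the results are $(3\alpha/2)$-close to the activations. Then apply $Q$.

**Counting.** Steps 1 and 2 use $O(gmd_{j-1})$ gates, and steps 3 and 4 use $O(gnm)$. We have $gm\le2d_j+m$ and $gn\le6d_j$. Layer $j$ therefore costs
$$O\big(d_{j-1}d_j+m(d_{j-1}+d_j)\big)$$
gates. Its depth is $O(1+\log d_{j-1}+\log n)=O(\log U)$.

Every array has at least $m$ gates, so there are $O(S+U)=O(U^2)$ arrays. With probability at least $1-CU^2e^{-m}$, all have light failures. This event does not involve $x$. On it, at most $\alpha m$ entries of the final array differ from $\Psi(x)$. ∎

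### A.6 Proof of Theorem 1 and Corollary 2

Let $T\ge2$ be an integer and let $m\ge2$ be a power of two. Put $k=C_1m$ for a large integer constant $C_1$. Write $V=4-\Psi$, so that $3\le V\le5$ on $K$.

**Step 1: a reliable register.** Realize the circuit of Proposition 9 by Proposition 6, treating an affine $\sigma_j$ as a program. Apply Lemma 5, with parameter $k$, to the program that computes the $m$ outputs and their $(m/2)$th smallest value. This program has length $O(m^2)$. Except with probability $CU^2e^{-m}$, the result is a register that holds $\Psi$ on $K$.

**Step 2: bounded copies.** Take $2T$ taps of this register. Follow each tap $t$ by the nodes
$$y_1=(t-M+4)_+,\qquad y_2=(8-y_1)_+,$$
$$z_0=(y_2)_+,\qquad z_l=(y_2-5)_+\quad(1\le l\le k),\qquad u=\Big(z_0-3\sum_{l=1}^kz_l\Big)_+.$$
For all filter values in $[0,1]$, the preactivation of $u$ is at most 8.

If the tap is sound, $y_2$ is one of the functions $0$, $V$ and $8$. In the last case $u=0$ as soon as one $z_l$ delivers the value 3. Hence, except with probability $(k+1)(1-\beta^2)^k$,
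$$u=\theta V.$$
Here $\theta$ indicates that the path through the tap, $y_1$, $y_2$, $z_0$ and $u$ is open. Given the filters of Step 1, these $2T$ indicators are independent with mean $\beta^7$.

Name the resulting nodes $u_1,\dots,u_T$ and $u'_1,\dots,u'_T$. Put $\xi_i=\theta_i/\beta^7$, $\xi'_j=\theta'_j/\beta^7$ and $\rho=\beta_2\beta^7$.

**Step 3: the last hidden layer.** For every pair $(i,j)$, create the three nodes
$$(u_i-u'_j)_+,\qquad(u_i)_+,\qquad(u'_j)_+.$$
Connect them to the output with the weights
$$-\frac1{\beta T^2}\big(\rho^{-2},\ \rho^{-1}-\rho^{-2},\ \rho^{-1}\big),$$
and give the output the bias 4.

If $u_i=\theta_iV$ and $u'_j=\theta'_jV$ for all $i,j$, then by homogeneity the output is $4-ZV$. The variable $Z$ is a function of the indicators and of the filters in this step. It does not depend on $x$.

Given the indicators, the three signals that reach the output have means
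$$\beta V\rho\,\xi_i(1-\rho\xi'_j),\qquad\beta V\rho\,\xi_i,\qquad\beta V\rho\,\xi'_j.$$
It follows that
$$\mathbb E[Z\mid\theta,\theta']=\frac1{T^2}\sum_{i,j}(\xi_i+\xi'_j-\xi_i\xi'_j)=1-(\bar\xi-1)(\bar\xi'-1),$$
where bars denote averages. The last two factors are independent. By Hoeffding's inequality each has $L^q$ norm $O(T^{-1/2})$.

Given the indicators, $Z$ is an average of $T^2$ independent bounded variables. A second use of Hoeffding's inequality gives
$$\mathbb E[|Z-1|^q]^{1/q}\le C/T. \tag{6}$$

**Step 4: the deterministic mode.** Every weight in this step is divided by $\beta$, or by $\beta_2$ if its edge leaves an input. In the deterministic mode, the new edges then deliver their nominal, unfiltered signals.

Add one copy of $\Psi$. Place its layer $j$ in the layer that already contains the $\sigma_j$-nodes. Carry each value through the ReLU layers in between as its positive and negative parts. If $\sigma_j$ is affine, compute these parts directly in a ReLU layer of block $j$. The copy has size $O(S+U\log U)$ plus a polynomial in $m$.

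At the end of the copy, form
$$p_1=(1+\Psi)_+,\qquad p_2=(5-p_1)_+,\qquad p_3=\Big(p_2-5\sum_{l=1}^ke_l\Big)_+,\qquad e_l=(a_l-a'_l)_+.$$
Here $a_l,a'_l$ are nodes with bias 1 and no incoming edges. Place $p_3$ in the layer of the nodes $z_l$. Connect it to every $u_i$ and $u'_j$ with weight $-8$. Connect it also to the output, through a chain of two nodes, with total weight $-1$.

In the deterministic mode every $e_l$ vanishes, so $p_3$ delivers $V\ge3$. All $u_i$ and $u'_j$ then vanish, and the output is $4-V=\Psi$.

In the random mode, each $e_l$ independently delivers a signal of at least 1 with probability $\beta^2(1-\beta)$. Since $p_2\le5$, one such signal makes $p_3$ vanish on all of $K$.

**Step 5: error and size.** For large $C_1$, all the exceptional events together have probability at most $C(U^2+T)e^{-m}$. Choose $m=O(\log(UT))$ so that this is at most $T^{-q}$.

Outside these events, $\Phi-\Psi=(1-Z)V$. On them, $|\Phi|\le C$, because the nodes $u_i$, $u'_j$ and $p_3$ are bounded for all filters. By (6), the left-hand side of (1) is at most $C/T$. So $T=O(1/\varepsilon)$ suffices.

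The size is $O(S+mU+U\log U+m^C+Tm^3+T^2)$. Any fixed power of $m$ is $O(U+T)$, and $Tm^3\le T^2+m^6$. Also $U\log T\le U\log U+T$. The size is therefore $O(S+U\log U+\varepsilon^{-2})$, which proves Theorem 1.

**The corollary.** Under the width assumption, every node of $\Psi$ meets at least $\log U$ edges. Hence $U\log U\le2S$.

For the second claim, apply Theorem 1 with $\varepsilon/2$ and replace every ReLU by $t\mapsto\sigma(\lambda t)/\lambda$. The factors $\lambda$ and $1/\lambda$ can be absorbed into the weights and biases. As $\lambda\to\infty$, the new network converges to the old one uniformly on $K$. This holds in the deterministic mode and for each of the finitely many realizations of the filters. ∎

### A.7 Proof of Proposition 3

In both cases, an affine function has uniform error at least $1/4$. So $\Phi$ has a hidden layer.

(a) Let $N$ edges enter the output, and put $D=\Phi(1)-2\Phi(0)+\Phi(-1)$. By (1), $\mathbb E(D-2)^2\le16\varepsilon^2$, and so $N\ge1$.

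Condition on all filters except those of the last hidden nodes and the output edges. Then $D=\sum_{i\le N}a_i\theta_i$, with independent Bernoulli variables $\theta_i$ of mean $\beta$. Put $t=\beta\sum_ia_i$. By the Cauchy–Schwarz inequality, the conditional mean of $(D-2)^2$ is at least
$$(t-2)^2+\frac{1-\beta}{\beta N}t^2\ge\frac{4(1-\beta)}{\beta N+1-\beta}\ge\frac{4(1-\beta)}N.$$
This gives the claim.

(b) Let $k_i$ edges leave input $i$. With probability $(1-\beta)^{k_i}$, each of them is off or ends in a node that is off. Then $\Phi$ takes the same value at $0$ and at the $i$th basis vector, so its error is at least $1/2$. Hence $(1-\beta)^{k_i}\le(2\varepsilon)^q$. Since $\varepsilon=d^{-1/2}$ and $d>16$, this gives $k_i\ge c_\beta\log d$ for every $i$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 10

Write $\Phi=c+\sum_{j\le n}a_jf_jh_j$. Here $h_j=(z_j)_+$ is the $j$th node of the last hidden layer, before its filter $f_j$ acts. Put
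$$\bar h_j=\mathbb Eh_j,\qquad v_j=\mathbb E\|h_j-\bar h_j\|^2,\qquad\bar\Phi=\mathbb E\Phi,\qquad s=\beta(1-\beta).$$
The variance caused by the last filters gives
$$J_n\ge s\sum_ja_j^2\big(\|\bar h_j\|^2+v_j\big).$$

Since $\bar h_j\ge0$, we have $(\pm(\bar\Phi-c))_+\le\beta\sum_j(\pm a_j)_+\bar h_j$. Therefore
$$\kappa(\bar\Phi)^2\le\Big(\beta\sum_j|a_j|\,\|\bar h_j\|\Big)^2\le\beta^2n\sum_ja_j^2\|\bar h_j\|^2.$$
The functional $\kappa$ is 2-Lipschitz, and $\|\bar\Phi-\zeta\|\le\sqrt{J_n}$. Combining these facts gives
$$D_n\ge sn\sum_ja_j^2v_j\ge0. \tag{7}$$

Now let $H=2$, and fix $x$ and $j$. Then $X=z_j-\mathbb Ez_j$ is a linear combination of independent centered filters. Each of these has variance $s$ and fourth moment at most $s$. Since $3\le1/s$, we get $\mathbb EX^4\le(\mathbb EX^2)^2/s$.

If $X\not\equiv0$, Hölder's inequality gives
$$(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge s\,\mathbb EX^2.$$
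Also $\frac12\mathbb E|X|=\mathbb E(-X)_+\le(\mathbb EX^2\cdot\mathbb P[X\le0])^{1/2}$. Hence $\mathbb P[X\le0]\ge s/4$, which also holds if $X\equiv0$.

On the event $X\le0$ we have $h_j\le(\mathbb Ez_j)_+\le\bar h_j$, using Jensen's inequality. Thus
$$\operatorname{Var}h_j\ge\tfrac s4\big(\bar h_j-(\mathbb Ez_j)_+\big)^2.$$
Because $z_j$ is affine in the filters, the deterministic mode equals $c+\beta\sum_ja_j(\mathbb Ez_j)_+$. By the Cauchy–Schwarz inequality and (7),
$$\|\Phi(\cdot,w\odot\mathbb Ef)-\bar\Phi\|^2\le\frac{4\beta^2}s\,n\sum_ja_j^2v_j\le\frac{4D_n}{(1-\beta)^2}.$$
The triangle inequality gives (3). ∎

### B.2 Proof of Lemma 11

We divide all weights leaving hidden nodes by $\beta$. The filters then act as variables $f/\beta$ of mean one, and the deterministic mode is the unfiltered network. Constants may depend on $\zeta,\mu,d,H$ and $\beta$, and $n$ is large.

**Step 1: a shallow approximation.** For large $N$, there are affine functions $\ell_i$ with $|\ell_i|\le1$ on the support of $\mu$, and coefficients $|a_i|\le C/N$, such that $g_i=(\ell_i)_+$ satisfy
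$$\Big\|\zeta-\sum_{i=1}^Na_ig_i\Big\|^2\le CN^{-1-2/d}. \tag{8}$$

To see this, cut the sphere into at most $N/4$ pieces of diameter $O(N^{-1/d})$. Treat the positive and negative parts of $\nu$ separately. From a piece of mass $t>0$, draw $\lceil Nt/(4|\nu|)\rceil$ independent points and share the mass equally between them, where $|\nu|$ is the total variation of $\nu$.

This gives an unbiased estimate of (2) with at most $N$ terms, each of variance $O(N^{-2-2/d})$. Some outcome satisfies (8), after rescaling the $\ell_i$ and padding with zero terms.

Choose $\lambda>0$ with $(1-\lambda)(1+2/d)>1$, and set
$$N=\lfloor n^{1-\lambda}\rfloor,\qquad k=\lfloor n/(2N)\rfloor,\qquad\Delta=k^{-2/3},\qquad R=\lceil\log^2n\rceil.$$
Then the bound in (8) is $o(1/n)$. Moreover, $\Delta^2/N=o(1/n)$ and $NR/\Delta=o(n)$.

**Step 2: rounding.** Round $g_i$ to the nearest point $\hat g_i$ of a grid with spacing $\Delta$. Shift the grids independently and uniformly at random. At each $x$, the rounding errors are then independent, centered and at most $\Delta$ in size. So we can fix shifts for which $\hat\zeta=\sum_ia_i\hat g_i$ satisfies
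$$\|\hat\zeta-\zeta\|^2=o(1/n),$$
and for which ties in the rounding occur on a $\mu$-null set.

For each $i$, there are $O(1/\Delta)$ open rounding intervals $(u,v)$ that meet $[0,1]$. To each we attach the *inhibitor* $(\ell_i-v)_+$, and also $(u-\ell_i)_+$ if $u>0$. Apart from ties, the inhibitors of an interval all vanish exactly when $g_i(x)$ lies in it.

Let $X_0$ be the set of inputs at which there is a tie or some inhibitor lies in $(0,\vartheta)$. Choose $\vartheta>0$ so small that $\mu(X_0)\le n^{-10}$.

**Step 3: the first $H-1$ hidden layers.** The first layer contains $k$ copies of each $g_i$ and $R$ copies of each inhibitor. Each later one of these layers contains the same groups, and each node averages its own group in the preceding layer. This uses at most $n/2+o(n)$ nodes per layer.

By averaging once more, the last hidden layer receives the signals $G_i=Z_ig_i$. The factors $Z_i$ are independent and bounded, with mean one and variance $O(1/k)$. Hence $F=\sum_ia_iG_i$ satisfies
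$$\mathbb E\|F-\zeta\|^2=O(1/n). \tag{9}$$

The last hidden layer also receives each inhibitor times a nonnegative factor. Let $A$ be the event that every inhibitor group has a node that is on. On $A$, all these factors are at least $R^{-H}$. Moreover, $\mathbb P[A^c]\le Hn(1-\beta)^R$, which decays faster than any power of $n$.

**Step 4: the last hidden layer.** Let $c$ attain the minimum in $\kappa(\zeta)$, and use it as the output bias. Take $n_\pm$ nodes computing $(\pm(F-c))_+$, with output weights $\pm1/n_\pm$.

For each $i$, each rounding interval with center $t$, and each sign, add $R$ correcting nodes
$$\big(\pm(t-G_i)-\Lambda\iota\big)_+,$$
with output weights $\pm a_i/R$. Here $\iota$ is the sum of the received inhibitors of that interval. Choose $\Lambda$ so large that, on $A$ and outside $X_0$, only the nodes of the interval containing $g_i(x)$ can be nonzero.

There are $o(n)$ correcting nodes. We can therefore leave $\sqrt n$ nodes unused and still arrange
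$$n_\pm\to\infty,\qquad\frac{n_\pm}n\to\frac{\|(\pm(\zeta-c))_+\|}{\kappa(\zeta)}.$$

**Step 5: the loss.** On $A$ and outside $X_0$, the mean of the output over the last filters is
$$F+\sum_ia_i(\hat g_i-G_i)=\hat\zeta.$$
The noise of the earlier layers has cancelled. The variance over the last filters is
$$\frac{1-\beta}\beta\Big(\frac{(F-c)_+^2}{n_+}+\frac{(c-F)_+^2}{n_-}+\frac1R\sum_ia_i^2(\hat g_i-G_i)^2\Big).$$

The last term has mean $O(1/(NkR))=o(1/n)$. By (9),
$$\frac n{n_\pm}\,\mathbb E\|(\pm(F-c))_+\|^2\to\kappa(\zeta)\,\|(\pm(\zeta-c))_+\|.$$
This holds even if the right-hand side is zero, because the left-hand side is then $O(1/n_\pm)$.

All last hidden nodes are bounded by a constant, so the output is always $O(1/\Delta)=O(n)$. Hence $A^c$ and $X_0$ contribute $o(1/n)$ to the loss. This proves the bound on $nJ_n$. The deterministic mode equals $\hat\zeta$ outside $X_0$ and is $O(n)$ on $X_0$, so it converges to $\zeta$.

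**Step 6: three or more hidden layers.** ReLU networks with one hidden layer are dense in the continuous functions on a compact set (Leshno et al., 1993), and hence in $L^2(\mu)$. Choose such networks $\psi_n\to g-\zeta$. By repeating each approximant long enough, we may assume that $\psi_n$ has at most $n^{1/3}$ terms, whose absolute values sum to at most $n$ on the support of $\mu$.

We use the unused nodes as follows.

- Layer 1 contains the hidden nodes of $\psi_n$.
- Layers $2,\dots,H-1$ each contain two nodes $y_\pm$ that carry $(\pm\psi_n)_+$.
- Layer $H-2$ contains $R$ pairs $b_l,b'_l$ of nodes with constant preactivation 1.
- Layer $H-1$ contains the nodes $e_l=(b_l-b'_l)_+$.
- Layer $H$ contains the two nodes $(y_\pm-\Lambda'\sum_le_l)_+$, with output weights $\pm1$.

In the deterministic mode every $e_l$ vanishes. The new nodes then add $\psi_n$ to the output, which therefore converges to $g$.

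In the random mode, some $e_l$ is at least 1, except with probability $(1-\beta^2(1-\beta))^R$. For large $\Lambda'$, the new nodes then add nothing. In the exceptional case they add $O(n)$. The loss thus changes by $o(1/n)$. ∎
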